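# Sharp Error Amplification Bounds for the Inexact Double Primal-Dual Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far proximal errors can move the double primal-dual algorithm away from its exact run on convex saddle point problems with coupling matrix $A$. Let $r,s$ be the proximal parameters, $R$ a bound on the initial distance to a saddle point, and $\eta\le R/2$ a bound on the total error. If $rs\ge4\|A\|^2$, the worst-case deviation is of order $\eta$. If $3\|A\|^2<rs<4\|A\|^2$, the algorithm still converges with ergodic rate $O(1/N)$, but the worst-case deviation over all dimensions has exact order $R/\sqrt{\ln(R/\eta)}$, with constants depending on $rs/\|A\|^2$. A single error on a polyhedral problem separates the two limit points by this amount. We also construct a fixed five-dimensional problem on which the limit point obeys no Hölder bound in the error.

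## 1. Introduction

Many models of image restoration, including total variation deblurring, lead to the saddle point problem

$$\min_{x\in\mathbb R^{n_1}}\max_{y\in\mathbb R^{n_2}}L(x,y):=\theta_1(x)-\langle y,Ax\rangle-\theta_2(y).\tag{1}$$

Here $\theta_1,\theta_2$ are proper, lower semicontinuous and convex, and they include any constraints. We assume that a saddle point exists. Splitting methods for (1) use the proximal maps of $\theta_1$ and $\theta_2$, which often can be computed only approximately.

Under its usual step size condition, the method of Chambolle and Pock [2] is a proximal point iteration in a suitable metric [3], so its errors at most add up. Rasch and Chambolle [4] obtained rates for its inexact versions. Following the double extrapolation of Wang and He [5], Fang and Chen [1] proposed Algorithm 1 below. They gave convergence and an ergodic $O(1/N)$ rate for summable errors and $r,s>\|A\|^2+1$. This condition implies $\beta<1/2$, where

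$$\beta:=\|A\|/\sqrt{rs}.$$

Without errors, the algorithm is the forward-reflected-backward method of Malitsky and Tam [6], which converges for $\beta<1/2$. Recently, Shehu [7] showed that $1/2$ is sharp for monotone inclusions. His example takes the resolvent of a rotation, which is not a subdifferential, so it does not apply to (1). For $\theta_1=\theta_2=0$ the convergence threshold is $1/\sqrt3$ [7].

In this paper we show that, for problem (1), passing $\beta=1/2$ preserves convergence but destroys stability under errors. Let $E_\beta(R,\eta)$ be the largest possible distance between an inexact run and the exact run from the same starting point (Definition 2.2). For $0<\eta\le R/2$ we prove, up to constants depending only on $\beta$, that

$$E_\beta(R,\eta)\asymp\begin{cases}\eta,&\beta\le1/2,\\ R/\sqrt{\ln(R/\eta)},&1/2<\beta<1/\sqrt3,\\ \infty,&\beta>1/\sqrt3.\end{cases}\tag{2}$$

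The middle line is the main result; the other two follow easily from known arguments. We also show that, for every $\beta>1/2$, the worst-case growth factor of an error is exactly $2\beta$ per step. When $\|A\|=1$ and $r=s$, the condition of [1] is $r>2$, and every $r<2$ permits exponential amplification.

The closest earlier work is that of Attia and Koren [8], who proved exponential instability of Nesterov's method. We borrow their idea of switching the curvature along a trajectory. Zhang et al. [9] gave upper bounds on the deviation of the extragradient method which deteriorate with the number of iterations. Our upper bound is uniform in time. It uses Zames–Falb multipliers [10] and the homotopy argument of [11]. Such multipliers are known not to control differences of trajectories in general [12], and (2) measures the resulting loss for this algorithm.

The method is as follows.

**Algorithm 1** Inexact double primal-dual algorithm [1]

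Step 1: Fix $r,s>0$ and tolerances $\delta_k,\varepsilon_k\ge0$.

Step 2: Take $x^{-1}=x^0$ and $y^{-1}=y^0$.

Step 3: For $k\ge0$, compute

$$\begin{aligned}x^{k+1}&\approx_2^{\delta_{k+1}}\arg\min_x\Big\{L(x,2y^k-y^{k-1})+\tfrac r2\|x-x^k\|^2\Big\},\\ y^{k+1}&\approx_1^{\varepsilon_{k+1}}\arg\max_y\Big\{L(2x^k-x^{k-1},y)-\tfrac s2\|y-y^k\|^2\Big\}.\end{aligned}$$

The display in [1] defines the extrapolated dual point but writes $y^k$ in the primal step. We follow the text of [1], in which both variables are extrapolated.

## 2. Preliminaries

**Definition 2.1** [4] Let $\psi$ be proper, lower semicontinuous and convex, and let $G(z)=\psi(z)+\frac1{2\tau}\|z-u\|^2$. Then

$$z\approx_1^\varepsilon\operatorname{prox}_{\tau\psi}(u)\iff G(z)\le\min G+\varepsilon,\qquad z\approx_2^\varepsilon\operatorname{prox}_{\tau\psi}(u)\iff\frac{u-z}\tau\in\partial_\varepsilon\psi(z),$$

where $\partial_\varepsilon$ is the $\varepsilon$-subdifferential.

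A type-2 approximation is also of type 1. By strong convexity of $G$, both lie within $\sqrt{2\tau\varepsilon}$ of the proximal point.

**Definition 2.2** For $z=(x,y)$ put $\|z\|^2=r\|x\|^2+s\|y\|^2$, and let $e_k=\sqrt{2(\delta_k+\varepsilon_k)}$. Let $(z^k)$ be a run of Algorithm 1 and $(\hat z^k)$ the exact run from $z^0$. Define

$$E_\beta(R,\eta):=\sup\ \sup_k\|z^k-\hat z^k\|.$$

The outer supremum is over all dimensions, problems and runs with the given $\beta$, with $\sum_ke_k\le\eta$, and with $\|z^0-z^*\|\le R$ for some saddle point $z^*$.

The substitution $(x,y)\mapsto(\sqrt r\,x,\sqrt s\,y)$ preserves both types of approximation. We therefore assume $r=s=1$ and $\|A\|=\beta$. Put

$$\gamma=\max\{1,2\beta\},\qquad\theta(z)=\theta_1(x)+\theta_2(y),\qquad Bz=(-A^Ty,Ax).$$

The operator $B$ is skew and $\|B\|=\beta$. Fix a saddle point $z^*$ and set

$$f(p)=\theta(z^*+p)-\theta(z^*)+\langle Bz^*,p\rangle.$$

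Then $f\ge0=f(0)$ and $f(z-z^*)=L(x,y^*)-L(x^*,y)$.

Sequences are indexed by $\mathbb Z$, and $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are their usual norms. We write

$$(Su)^k=u^{k-1},\qquad\Delta=I-S,\qquad P=\Delta+B(2S-S^2).$$

The letters $c,C$ denote positive constants that depend only on $\beta$.

For $k\ge1$ let

$$p^k=\operatorname{prox}_\theta\big(z^{k-1}-B(2z^{k-1}-z^{k-2})\big)-z^*,$$

and let $p^k=0$ for $k\le0$. Put $\xi^k=z^k-z^*-p^k$ for $k\ge-1$. Finally, let $h^k=\xi^{k-1}-B(2\xi^{k-1}-\xi^{k-2})$ for $k\ge1$ and $h^k=0$ otherwise. Hats denote the same objects for the exact run.

**Lemma 2.1** We have $\|\xi^k\|\le e_k$ for $k\ge1$, and

$$Pp+g=h,\qquad g^k\in\partial f(p^k)\quad(k\in\mathbb Z).\tag{3}$$

Moreover, $\|h\|_1\le C(R+\eta)$ and $\sum_{k\ge3}\|h^k\|\le C\eta$.

**Proof.** The first bound follows from Definition 2.1. For $k\ge1$, (3) is the optimality condition of the proximal step, and for $k\le0$ it says $0\in\partial f(0)$. The remaining bounds hold because $\xi^{-1}=\xi^0=z^0-z^*$ enters only $h^1$ and $h^2$. ∎

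## 3. Convergence Analysis

Part (a) of the first lemma is essentially the energy estimate of [6].

**Lemma 3.1** Let $u^k=0$ for $k\le0$.

(a) If $\|B\|\le1/2$, then $\sum_{k\le N}\langle(Pu)^k,u^k\rangle\ge\frac14\|u^N\|^2$ for all $N$.

(b) If $\|B\|^2\le1/3$ and a sequence $h'$ satisfies $\langle(Pu)^k,u^k\rangle\le\langle h'^k,u^k\rangle$ for all $k$, then

$$\|u\|_\infty\le2\|\Delta^2u\|_2+6\|h'\|_1\le4\|\Delta u\|_2+6\|h'\|_1.\tag{4}$$

**Proof.** Put $v=\Delta u$, so that $2u^{k-1}-u^{k-2}=u^k-v^k+v^{k-1}$. Since $B$ is skew, summation gives

$$\sum_{k\le N}\langle(Pu)^k,u^k\rangle=\tfrac12\|u^N\|^2-\langle Bv^N,u^N\rangle+\sum_{k\le N}\Big(\tfrac12\|v^k\|^2+\langle Bv^{k-1},v^k\rangle\Big).\tag{5}$$

For (a), apply $|\langle Ba,b\rangle|\le\frac14\|a\|^2+\frac14\|b\|^2$ to each cross term. For (b), use

$$|\langle Bv^N,u^N\rangle|\le\tfrac14\|v^N\|^2+\tfrac13\|u^N\|^2,$$

$$|\langle Bv^{k-1},v^k\rangle|=|\langle B(\Delta v)^k,v^k\rangle|\le\tfrac14\|v^k\|^2+\tfrac13\|(\Delta v)^k\|^2.$$

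Then (5) is at least $\frac16\|u^N\|^2-\frac13\|\Delta^2u\|_2^2$. Hence $K=\max_{k\le N}\|u^k\|$ satisfies $K^2\le2\|\Delta^2u\|_2^2+6\|h'\|_1K$, which gives (4). ∎

**Lemma 3.2** For every $\beta$ and every $N\ge1$,

$$\|z^N-\hat z^N\|\le10\sum_{j=1}^N\gamma^{N-j}e_j.\tag{6}$$

**Proof.** Let $d=p-\hat p$. By (3) and the monotonicity of $\partial f$,

$$\langle(Pd)^k,d^k\rangle\le\langle h^k-\hat h^k,d^k\rangle.\tag{7}$$

Put $\lambda=1/\gamma$, $u^k=\lambda^kd^k$ and $B'=\lambda B$. Let $P'$ be $P$ with $B'$ in place of $B$. Then $\|B'\|\le1/2$ and

$$\lambda^k(Pd)^k=\lambda(P'u)^k+(1-\lambda)(u^k+2B'u^{k-1}).$$

Also $\langle u^k+2B'u^{k-1},u^k\rangle\ge\frac12(\|u^k\|^2-\|u^{k-1}\|^2)$. Multiply (7) by $\lambda^{2k}$, sum, and use Lemma 3.1(a). For every $N$ this gives

$$\tfrac14\|u^N\|^2\le\sum_{k\le N}\lambda^k\|h^k-\hat h^k\|\,\|u^k\|.$$

Consequently,

$$\max_{k\le N}\|u^k\|\le4\big(\lambda(1+2\beta)+\lambda^2\beta\big)\sum_{j=1}^{N-1}\lambda^je_j\le10\sum_{j=1}^{N-1}\lambda^je_j.$$

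Since $z^N-\hat z^N=\gamma^Nu^N+\xi^N$, (6) follows. ∎

To obtain bounds that are uniform in time, we use two convolution operators:

$$M=5I-3S-S^{-3},\qquad H=\rho M(I-\rho S)^{-1}(I-\rho S^{-1})^{-1},\qquad\rho=0.9.$$

Their coefficients decay geometrically.

**Lemma 3.3** Let $\beta<1/\sqrt3$. For every skew $B$ with $\|B\|\le\beta$ and every $u\in\ell^2$,

$$\langle Pu,Mu\rangle\ge c\|\Delta u\|_2^2,\qquad\langle Pu,Hu\rangle\ge c\|\Delta u\|_2^2.$$

**Proof.** Take Fourier transforms and diagonalize $B$ unitarily. This replaces $S$ by $\zeta=e^{\mathrm i\omega}$ and $B$ by $\mathrm ib$, with $b$ real and $|b|\le\beta$. The symbols are

$$P(\zeta)=(1-\cos\omega)(1-2b\sin\omega)+\mathrm i\big(b(1+2\cos\omega-2\cos^2\omega)-\sin\omega\big),$$

$$M(\zeta)=5-4\cos^3\omega-4\mathrm i\sin^3\omega.$$

With $\chi=2\cos\omega$, multiplication gives $\operatorname{Re}(P\overline M)=(1-\cos\omega)(U-bV)$, where

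$$U=9+2\chi-\chi^2-\chi^3,\qquad V=2(7+3\chi-\chi^3)\sin\omega.$$

Note that $U=5-4\cos^3\omega+4(1+\cos\omega)\sin^2\omega\ge1$. Using $4\sin^2\omega=4-\chi^2$, we have the polynomial identity

$$3U^2-V^2=(\chi-1)^2\big[(\chi^3+\chi^2-3\chi-6)^2+(\chi^2-3)^2+(\chi-1)^2+1\big].$$

Thus $|V|\le\sqrt3\,U$, and

$$\operatorname{Re}(P\overline M)\ge\tfrac12(1-\sqrt3\beta)|1-\zeta|^2.$$

The symbol of $H$ is that of $M$ multiplied by $\rho/|1-\rho\zeta|^2\ge1/5$. Parseval's identity gives both inequalities. ∎

**Lemma 3.4** Let $\beta<1/\sqrt3$. If $p,g,h$ are any sequences that vanish for $k\le0$ and satisfy (3), with $h\in\ell^1$, then

$$\|p\|_\infty+\|\Delta p\|_2\le C\|h\|_1,\qquad\sum_kf(p^k)\le C\|h\|_1^2.$$

**Proof.** Fix $\mu>0$. For $\tau\in[0,1]$ consider

$$\big(\Delta+\tau B(2S-S^2)\big)u+\mu u+g'=h,\qquad g'^k\in\partial f(u^k),\tag{8}$$

with all sequences vanishing for $k\le0$. This is a proximal recursion, and $u^k$ is determined by $h^1,\dots,h^k$.

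Suppose first that $h,u\in\ell^2$. Then $g'\in\ell^2$, and $f(u^k)$ is summable because $0\le f(u^k)\le\langle g'^k,u^k\rangle$. Since

$$(Mu)^k=u^k+3(u^k-u^{k-1})+(u^k-u^{k+3}),$$

the subgradient inequality gives $\langle g',Mu\rangle\ge\sum_kf(u^k)$. Also $\langle u,Mu\rangle\ge\|u\|_2^2$. By Lemma 3.3,

$$c\|\Delta u\|_2^2+\mu\|u\|_2^2+\sum_kf(u^k)\le\langle h,Mu\rangle.\tag{9}$$

In particular, $\|u\|_2\le9\|h\|_2/\mu$.

Call $\tau$ *good* if every $h\in\ell^2$ produces $u\in\ell^2$. The value $0$ is good, because in that case $(1+\mu)\|u^k\|\le\|u^{k-1}\|+\|h^k\|$. Let $\tau$ be good and $|\tau'-\tau|\le\mu/54$. The solution $u$ for $\tau'$ solves the system for $\tau$ with input $h-(\tau'-\tau)B(2S-S^2)u$. Cutting this input off after index $N$ does not change $u^1,\dots,u^N$. Hence $K=(\sum_{k\le N}\|u^k\|^2)^{1/2}$ satisfies

$$K\le\frac9\mu\big(\|h\|_2+3|\tau'-\tau|K\big)\le\frac9\mu\|h\|_2+\frac K2.$$

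As $N$ is arbitrary, $\tau'$ is good. After finitely many such steps, $\tau=1$ is good.

For $\tau=1$, the right side of (9) is at most $9\|h\|_1\|u\|_\infty$, and (4) holds with $h'=h$. Together they give the asserted bounds for $u$, with constants independent of $\mu$. As $\mu\to0$, we have $u^k\to p^k$ for each $k$. Lower semicontinuity and Fatou's lemma finish the proof. ∎

**Lemma 3.5** Let $\beta<1/\sqrt3$. For every run as in Definition 2.2 and every $n\ge3$,

$$\Big(\sum_{k>2n}\|(\Delta^2p)^k\|^2\Big)^{1/2}\le C\Big(\frac R{\sqrt n}+\eta\Big).$$

**Proof.** By Lemma 3.4, there is $l\in[n,2n)$ with

$$\|(\Delta p)^l\|+\|(\Delta p)^{l-1}\|\le C(R+\eta)/\sqrt n.$$

Let $v$ and $a$ equal $\Delta p$ and $\Delta g$ for $k>l$, and zero for $k\le l$. Both lie in $\ell^2$. The sequence $h'=Pv+a$ vanishes for $k\le l$ and equals $\Delta h$ for $k\ge l+3$. At $l+1$ and $l+2$ it differs from $\Delta h$ only by terms in $(\Delta p)^l$ and $(\Delta p)^{l-1}$. By Lemma 2.1,

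$$\|h'\|_1\le C(R/\sqrt n+\eta).\tag{10}$$

We claim that $\langle a,Hv\rangle\ge0$. The symbol of $\Delta^*H\Delta$ is $M(\zeta)(1-\Pi(\zeta))$, where

$$\Pi(\zeta)=\frac{(1-\rho)^2}{|1-\rho\zeta|^2}=\sum_j\pi_j\zeta^j,\qquad\pi_j=\frac{1-\rho}{1+\rho}\rho^{|j|}.$$

The coefficients of $M\Pi$ are

$$5\pi_j-3\pi_{j-1}-\pi_{j+3}\ge(5-3\rho^{-1}-\rho^{-3})\pi_j>0.$$

So the nonconstant coefficients of $M(1-\Pi)$ are negative. This symbol also has a double zero at $\zeta=1$. Therefore

$$\Delta^*H\Delta=\sum_{j\ne0}\nu_j(I-S^j),\qquad\nu_j\ge0,\qquad\sum_jj\nu_j=0,$$

with geometrically decaying $\nu_j$.

By continuity in $\ell^2$, it suffices to prove the claim with $a$ and $v$ cut off after an index $N>l$. They are then $\Delta\bar g$ and $\Delta\bar p$, where $(\bar p,\bar g)$ agrees with $(p,g)$ on $[l,N]$ and is extended constantly on each side. We still have $\bar g^k\in\partial f(\bar p^k)$. Summation by parts and the subgradient inequality give

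$$\langle\Delta\bar g,H\Delta\bar p\rangle=\sum_j\nu_j\sum_k\langle\bar g^k,\bar p^k-\bar p^{k-j}\rangle\ge\sum_jj\nu_j\big(f(p^N)-f(p^l)\big)=0.$$

This proves the claim.

Lemma 3.3 now gives $c\|\Delta v\|_2^2\le\langle h',Hv\rangle\le C\|h'\|_1\|v\|_\infty$. Since $\langle a^k,v^k\rangle\ge0$ by monotonicity, (4) applies to $v$. Hence $\|\Delta v\|_2\le C\|h'\|_1$. Finally, $\Delta v=\Delta^2p$ for $k>2n$, so (10) completes the proof. ∎

**Theorem 3.1** Let $\beta<1/\sqrt3$, $\|z^0-z^*\|\le R$ and $\sum_ke_k\le\eta$.

(a) The sequence $z^k$ converges to a saddle point, and $(X^N,Y^N)=\frac1N\sum_{k=1}^Nz^k$ satisfies

$$L(X^N,y^*)-L(x^*,Y^N)\le C(R+\eta)^2/N.$$

(b) If also $\beta>1/2$ and $0<\eta\le R/2$, then

$$\sup_k\|z^k-\hat z^k\|\le\frac{CR}{\sqrt{\ln(R/\eta)}}.$$

**Proof.** (a) By Lemma 3.4, $z^k$ is bounded and $z^k-z^{k-1}\to0$. A cluster point $\bar z$ therefore satisfies $\bar z=\operatorname{prox}_\theta(\bar z-B\bar z)$, so it is a saddle point. Form (3) again with $\bar z$ in place of $z^*$, starting from a late pair $(z^{k-1},z^k)$ close to $\bar z$. The new $\|h\|_1$ can be made arbitrarily small, so Lemma 3.4 gives $z^k\to\bar z$.

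The point $p^k+\xi^k$ minimizes $f+\frac12\|\cdot-p^k-g^k\|^2$ up to $e_k^2/2$. Hence

$$f(z^k-z^*)\le f(p^k)+\|g^k\|e_k+e_k^2/2.$$

By (3) and Lemma 3.4, $\|g\|_\infty\le C(R+\eta)$, so the right sides sum to at most $C(R+\eta)^2$. Jensen's inequality gives the rate.

(b) Let $n\ge3$. Lemma 3.2 gives $\|d^k\|\le C\gamma^{2n}\eta$ for $k\le2n$. Let $u^k=d^k$ for $k>2n$ and $u^k=0$ otherwise. For $k>2n$, the sequences $Pu$ and $\Delta^2u$ agree with $Pd$ and $\Delta^2d$, except for terms of size $C\gamma^{2n}\eta$ at two indices. By (7), Lemma 3.1(b) applies to $u$ with $\|h'\|_1\le C\gamma^{2n}\eta$. Lemma 3.5, applied to both runs, bounds $\|\Delta^2u\|_2$. We obtain

$$\sup_k\|z^k-\hat z^k\|\le C\big(R/\sqrt n+\gamma^{2n}\eta\big).$$

Take $n=3+\lfloor\ln(R/\eta)/(4\ln\gamma)\rfloor$. Then $\gamma^{2n}\eta\le\gamma^6\sqrt{R\eta}\le\gamma^6R/\sqrt{\ln(R/\eta)}$, and (b) follows. ∎

## 4. Worst-case examples

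Let $\beta>1/2$, so that $\gamma=2\beta$. Our examples have two parts. An *amplifier* multiplies an error by $\gamma$ at each step, provided that its primal and dual coordinates are set to zero alternately. A *clock* lets fixed convex functions carry out this alternation.

The amplifier has primal variable $w_1=(a,m)$, dual variable $w_2=b$ and matrix $A_0=(\beta,0)$. The coordinate $m$ stores the amplified error. Fix $\eta>0$ and an even $N\ge2$. Let $w^k=q^k=0$ for $k\le0$, and define the later terms by Table 1.

Table 1. The amplifier of length $N$ with initial error $\eta$.

| $k$ | $w_1^k=(a^k,m^k)$ | $w_2^k=b^k$ | $q_1^k$ | $q_2^k$ |
|---|---|---|---|---|
| $1$ | $(0,0)$ | $\eta$ | $(0,0)$ | $0$ |
| even, $k<N$ | $(\gamma b^{k-1},0)$ | $0$ | $(0,0)$ | $b^{k-1}+\beta a^{k-2}$ |
| odd, $1<k<N$ | $(0,0)$ | $-\gamma a^{k-1}$ | $(a^{k-1}/2,0)$ | $0$ |
| $N$ | $(\beta b^{N-1},\beta\lvert b^{N-1}\rvert)$ | $0$ | $(a^N,-m^N)$ | $b^{N-1}+\beta a^{N-2}$ |
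| $N+1$ | $(0,m^N)$ | $0$ | $(0,0)$ | $-\gamma a^N$ |
| $N+2$ | $(0,m^N)$ | $0$ | $(0,0)$ | $\beta a^N$ |
| $k>N+2$ | $(0,m^N)$ | $0$ | $(0,0)$ | $0$ |

**Lemma 4.1** Let $P_0$ be the operator $P$ for the matrix $A_0$, and put $\eta_k=\gamma^{k-1}\eta$. Then $(P_0w)^k+q^k=0$ for $k\ne1$. Also $\|w^k\|=\eta_k$ for $1\le k<N$, and $m^N=\eta_N/2$. For $i=1,2$ and $j,k\ge1$,

$$\langle q_i^k,w_i^k\rangle=0,\qquad\langle q_i^j,w_i^k\rangle\le\begin{cases}\eta_j\eta_k,&j,k\le N+2,\\0,&\text{otherwise.}\end{cases}\tag{11}$$

**Proof.** The components of $-(P_0w)^k$ are

$$a^{k-1}+\beta(2b^{k-1}-b^{k-2})-a^k,\qquad m^{k-1}-m^k,\qquad b^{k-1}-\beta(2a^{k-1}-a^{k-2})-b^k.$$

Substitution from Table 1 gives all the stated equalities. The $a$- and $b$-components of $w^k$ and $q^k$ have modulus at most $\eta_k$ and vanish for $k>N+2$. The $m$-components of $w^k$ are nonnegative and those of $q^j$ are nonpositive. This gives the inequality. ∎

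A *clock* is a problem (1) with finite convex functions $\psi_1,\psi_2$, a matrix $A_c$ with $\|A_c\|\le1/2$ and saddle point $0$, together with an exact run $t^k=(t_1^k,t_2^k)$. The $j$-th proximal step supplies a subgradient of $\psi_i$ at $t_i^j$. Let $\ell_i^j$ be the corresponding supporting affine function, and put

$$D_i(k,j)=\psi_i(t_i^k)-\ell_i^j(t_i^k)\ge0.$$

The next lemma uses the standard interpolation by a maximum of affine functions; see [13].

**Lemma 4.2** Take a clock and a family of amplifiers, each possibly delayed in time. Suppose that any two members $(w,q)$ and $(w',q')$, equal or not, satisfy

$$\langle q_i^j,w_i'^k\rangle\le D_i(k,j)\qquad(i=1,2;\ j,k\ge1).\tag{12}$$

Consider (1) with $A=\operatorname{diag}(A_c,A_0)$ and

$$\theta_i(t_i,w_i)=\max\Big\{\psi_i(t_i),\ \sup_{q,\,j\ge1}\big[\ell_i^j(t_i)+\langle q_i^j,w_i\rangle\big]\Big\},$$

where $q$ ranges over the family. Then $\|A\|=\beta$, the origin is a saddle point, and $(t^k,0)$ is an exact run. For each member with initial error $\eta$, the sequence $(t^k,w^k)$ is a run whose only error is a type-1 dual error of tolerance $\eta^2/2$. All these runs converge to saddle points.

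**Proof.** The functions $\theta_i$ are convex and lower semicontinuous. They satisfy $\theta_i(t_i,w_i)\ge\psi_i(t_i)$, with equality when $w_i=0$. Thus a subgradient of $\psi_i$ at $t_i$, extended by zero, is a subgradient of $\theta_i$ at $(t_i,0)$. This proves the claims about the origin and $(t^k,0)$.

By (12), $\theta_i(t_i^k,w_i^k)=\psi_i(t_i^k)$. Since $\langle q_i^k,w_i^k\rangle=0$, the affine piece indexed by $(q,k)$ is active at this point. Hence

$$(\nabla\ell_i^k,q_i^k)\in\partial\theta_i(t_i^k,w_i^k).$$

By Lemma 4.1, this is the optimality condition of an exact step, except in the first dual step of the amplifier. In that step the exact output is $(t_2^k,0)$, and the proximal centre has zero $b$-component. The point $(t_2^k,\eta)$ has the same value of $\theta_2$, so its subproblem value exceeds the minimum by exactly $\eta^2/2$.

Finally, $t^k$ converges by Theorem 3.1(a), and $w^k$ is eventually constant. Each limit is a fixed point of the exact iteration, hence a saddle point. ∎

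To match Theorem 3.1(b), we need a clock with bounded starting point whose $D_i$ is of order $1/j$ at a prescribed step $j$. We superpose slow rotations so that they first reach a kink at that step.

**Lemma 4.3** For every $j\ge2$ there is a clock with polyhedral functions and $\|t^0\|\le2$ such that

$$D_1(k,j),\ D_1(j,k)\ge10^{-8}/j\qquad(1\le k<j).$$

**Proof.** Put $\Omega=1/(100\sqrt j)$ and $\kappa=\Omega/100$. For $0\le\omega\le\Omega$, consider the scalar problem with zero functions and $A=\sin\omega\cos\omega$. In terms of $Z^k=x^k+\mathrm iy^k$, the iteration is

$$Z^{k+1}=Z^k-\mathrm iA(2Z^k-Z^{k-1}).\tag{13}$$

Its characteristic roots are $\mu=e^{-\mathrm i\omega}\cos\omega$ and $\nu=-\mathrm ie^{\mathrm i\omega}\sin\omega$. The solution

$$Z_\omega^k=e^{\mathrm i\omega(j+\pi/(2\Omega))}\Big(\mu^k-\frac{\mathrm i\tan\omega}{1-\nu}\,\nu^{k+1}\Big)$$

satisfies $Z_\omega^{-1}=Z_\omega^0$. For $k\ge0$, the second term in parentheses has modulus at most $2\Omega^2\le\Omega/50$. In particular, $|Z_\omega^0|\le2$.

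Let $\phi(u)=(\sin u)/u$ and $u_k=\pi/2+\Omega(j-k)$. For $0\le k\le j$,

$$\sigma_k:=\int_0^1\operatorname{Re}Z_{\tau\Omega}^k\,d\tau=\phi(u_k)+I_k+T_k,$$

where $|T_k|\le\Omega/50$ and

$$I_k=\int_0^1\big(\cos^k(\tau\Omega)-1\big)\cos(\tau u_k)\,d\tau.$$

Since $1-\cos^k(\tau\Omega)\le j\Omega^2/2$, we have

$$|I_k|\le10^{-4},\qquad|I_k-I_{k-1}|\le\Omega^2/2+10^{-4}\Omega\le\Omega/100.$$

On $[\pi/2,\pi]$ we have $-\phi'(u)=(\sin u-u\cos u)/u^2\ge\pi^{-2}>1/10$. Thus, if $k<j$ and $u_k\le\pi$,

$$\sigma_j-\sigma_k\ge0.09\,\Omega(j-k)-0.04\,\Omega\ge5\kappa.$$

If $u_k>\pi$, then $\phi(u_k)\le1/\pi$ while $\phi(u_j)=2/\pi$, so again $\sigma_j-\sigma_k\ge5\kappa$. Also $\sigma_j\ge5\kappa$.

Take the direct sum of $J$ scalar problems, with $\omega=\Omega/J,2\Omega/J,\dots,\Omega$ and starting points $Z_\omega^0/\sqrt J$. Its matrix has norm at most $1/100$, and its starting point has norm at most $2$. For the unit vector $\mathbf n=(1,\dots,1)/\sqrt J$, the number $\sigma_k'=\langle\mathbf n,x^k\rangle$ is a Riemann sum for $\sigma_k$. So for large $J$,

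$$\sigma_j'\ge3\kappa+\max\{0,\sigma_1',\dots,\sigma_{j-1}'\}.$$

Put $\lambda=\sigma_j'-2\kappa>0$, and replace the zero functions by

$$\psi_1(x)=\kappa\max\{\langle\mathbf n,x\rangle-\lambda,0\},\qquad\psi_2=0.$$

The origin is a saddle point. Steps $k<j$ are unchanged and have subgradient zero, because $\sigma_k'\le\lambda-\kappa$. Step $j$ has subgradient $\kappa\mathbf n$ and ends at $\langle\mathbf n,x^j\rangle=\lambda+\kappa$. Therefore $D_1(j,k)=\kappa^2$ and $D_1(k,j)=\kappa(\lambda-\sigma_k')\ge\kappa^2$. Since $\kappa^2=10^{-8}/j$, the lemma follows. ∎

**Theorem 4.1** Let $\beta>1/2$, $\eta>0$, and let $N\ge2$ be even. There is a problem (1) with finite polyhedral functions, $\|A\|=\beta$ and saddle point $0$, and a run on it, such that:

1. $\|z^0\|\le C_0\sqrt N\gamma^N\eta$, where $C_0\ge1$ depends only on $\beta$;
2. the only nonzero tolerance is $\varepsilon_1=\eta^2/2$;
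3. $\|z^k-\hat z^k\|=\gamma^{k-1}\eta$ for $1\le k<N$;
4. $z^k$ and $\hat z^k$ converge to saddle points at distance $\gamma^{N-1}\eta/2$.

In particular, the base $\gamma$ in (6) cannot be reduced.

**Proof.** Three operations produce new clocks from old ones:

- Replacing $\psi_i$ by $\alpha^2\psi_i(\cdot/\alpha)$ and $t^0$ by $\alpha t^0$ multiplies $D_i$ by $\alpha^2$.
- Exchanging the primal and dual blocks, with $A_c$ replaced by $-A_c^T$, exchanges $D_1$ and $D_2$.
- Taking a direct sum adds the nonnegative quantities $D_i$.

For $2\le j\le N+2$, scale the clock of Lemma 4.3 by $\alpha=10^4\sqrt j\,\eta_j$. Take the direct sum of these clocks and their exchanged copies. For distinct $j,k\le N+2$,

$$D_i(k,j)\ge\eta_{\max\{j,k\}}^2\ge\eta_j\eta_k.$$

By (11), condition (12) holds for the single amplifier of Table 1. Moreover,

$$\|t^0\|^2\le8\cdot10^8\sum_{j=2}^{N+2}j\eta_j^2\le CN\gamma^{2N}\eta^2.$$

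Lemmas 4.1 and 4.2 now give all four assertions. The pieces of $\theta_i$ with $j>N+2$ are redundant, so $\theta_i$ is finite and polyhedral. ∎

**Theorem 4.2** Let $0<\eta\le R/2$.

(a) If $\beta\le1/2$, then $\eta\le E_\beta(R,\eta)\le10\eta$.

(b) If $1/2<\beta<1/\sqrt3$, then

$$\frac{cR}{\sqrt{\ln(R/\eta)}}\le E_\beta(R,\eta)\le\frac{CR}{\sqrt{\ln(R/\eta)}}.$$

The lower bound holds for the distance between the two limit points, on a polyhedral problem, with a single error in the first step.

(c) If $\beta>1/\sqrt3$, then $E_\beta(R,\eta)=\infty$.

**Proof.** The upper bounds are Lemma 3.2 and Theorem 3.1(b).

For any $\beta$, take $\theta=0$, $A=\operatorname{diag}(\beta,0)$ and $z^0=0$. An error $\eta$ in the second dual coordinate persists forever. This proves (a).

In (b), the same example suffices when $R<C_0\sqrt2\gamma^2\eta$, because then $\eta\ge cR$ and $\ln(R/\eta)\ge\ln2$. Otherwise, let $N$ be the largest even integer with $C_0\sqrt N\gamma^N\eta\le R$. Then $2\le N\le\ln(R/\eta)/\ln\gamma$. By maximality, the limit points in Theorem 4.1 are at distance

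$$\frac{\gamma^{N-1}\eta}2>\frac R{2C_0\gamma^3\sqrt{N+2}}\ge\frac{cR}{\sqrt{\ln(R/\eta)}}.$$

Part (c) is the known linear instability [7]. Use (13) with $A=\beta$, $Z^0=0$ and the inexact first iterate $Z^1=\mathrm i\eta$. The roots are $\mu_\pm=\frac12-\mathrm i\big(\beta\pm\sqrt{\beta^2-1/4}\big)$, and

$$Z^k=\mathrm i\eta\,\frac{\mu_+^k-\mu_-^k}{\mu_+-\mu_-}.$$

Since $|\mu_+|>\max\{1,|\mu_-|\}$, this sequence is unbounded, while the exact run stays at $0$. ∎

The problem in Theorem 4.2(b) depends on $\eta$. A logarithmic lower bound also holds on one fixed problem.

**Theorem 4.3** For every $\beta>1/2$ there are a problem (1) on $\mathbb R^3\times\mathbb R^2$ with $\|A\|=\beta$ and a starting point with the following property. For every sufficiently small $\eta>0$, some run with a single error of size at most $\eta$ converges to a saddle point at distance at least $c/\ln^2(1/\eta)$ from the limit of the exact run.

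**Proof.** Take the scalar clock with $A_c=0$, $\psi_i(t)=t^4/4$ and $t_i^0=1$. Both components equal a positive sequence $\tau_k$ with $\tau_{k-1}=\tau_k+\tau_k^3$. Hence $\tau_k^{-2}-\tau_{k-1}^{-2}\le2$, and $\tau_k^2\ge1/(2k+1)$. For $j\ne k$ and $n=\min\{j,k\}\ge1$,

$$D_i(k,j)=\tfrac14(\tau_k-\tau_j)^2(\tau_k^2+2\tau_k\tau_j+3\tau_j^2)\ge\tfrac14\tau_{n+1}^8\ge\frac1{2500\,n^4}.$$

For $l\ge1$, put $N_l=4^l$ and $\alpha_l=1/(450N_l^2)$. Take the amplifier of length $N_l$, delayed by $N_l$ steps, with initial error $\eta^{(l)}=\alpha_l\gamma^{-N_l-1}$. The $a$- and $b$-components of its $w$ and $q$ are bounded by $\alpha_l$ and supported in $(N_l,3N_l]$. These intervals are disjoint.

We check (12) for members $l$ and $l'$. The $m$-components contribute a nonpositive term. So the left side can be positive only if $j$ and $k$ lie in the respective intervals. If then $j=k$, we have $l=l'$ and the left side is zero. If $j\ne k$, it is at most

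$$\alpha_{\min\{l,l'\}}^2=\frac1{2500\,(3N_{\min\{l,l'\}})^4}\le D_i(k,j).$$

Lemma 4.2 therefore gives one problem on which, for every $l$, an error $\eta^{(l)}$ moves the limit by $\alpha_l/(2\gamma^2)$.

Given $\eta<\eta^{(1)}$, choose the least $l$ with $\eta^{(l)}\le\eta$. Then $\eta<\eta^{(l-1)}\le\gamma^{-N_l/4}$, so $N_l\le4\ln(1/\eta)/\ln\gamma$. The stated bound follows. ∎

## 5. Conclusion

For summable errors, the convergence and the ergodic rate of [1] extend to $rs>3\|A\|^2$. However, the inexact run is guaranteed to follow the exact run, up to a multiple of the total error, if and only if $rs\ge4\|A\|^2$. To guarantee a deviation of at most $\sigma R$ for small $\sigma$, the required precision $\ln(R/\eta)$ is of order $\ln(1/\sigma)$ when $rs\ge4\|A\|^2$, and of order $\sigma^{-2}$ when $3\|A\|^2<rs<4\|A\|^2$. Averaging does not help, because the limit points themselves differ. We have not determined the order of $E_\beta$ at $\beta=1/\sqrt3$, or the best logarithmic exponent in a fixed dimension.

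## References

[1] Fang C., Chen J. An Inexact Double Primal-Dual Algorithm for Saddle Point Problems.

[2] Chambolle A., Pock T. (2011) A first-order primal-dual algorithm for convex problems with applications to imaging. Journal of Mathematical Imaging and Vision, 40(1):120–145.

[3] He B., Yuan X. (2012) Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. SIAM Journal on Imaging Sciences, 5(1):119–149.

[4] Rasch J., Chambolle A. (2020) Inexact first-order primal-dual algorithms. Computational Optimization and Applications, 76:381–430.

[5] Wang K., He H. (2020) A double extrapolation primal-dual algorithm for saddle point problems. Journal of Scientific Computing, 85(2).

[6] Malitsky Y., Tam M.K. (2020) A forward-backward splitting method for monotone inclusions without cocoercivity. SIAM Journal on Optimization, 30(2):1451–1472.

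[7] Shehu Y. (2026) The sharp step-size constant for one-call reflection splittings on monotone inclusions. arXiv:2609.18373.

[8] Attia A., Koren T. (2021) Algorithmic instabilities of accelerated gradient descent. arXiv:2102.02167.

[9] Zhang L., Yang J., Karbasi A., He N. (2023) Optimal guarantees for algorithmic reproducibility and gradient complexity in convex optimization. arXiv:2310.17759.

[10] Zames G., Falb P.L. (1968) Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM Journal on Control, 6(1):89–108.

[11] Megretski A., Rantzer A. (1997) System analysis via integral quadratic constraints. IEEE Transactions on Automatic Control, 42(6):819–830.

[12] Kulkarni V.V., Safonov M.G. (2002) Incremental positivity nonpreservation by stability multipliers. IEEE Transactions on Automatic Control, 47(1):173–177.

[13] Taylor A.B., Hendrickx J.M., Glineur F. (2017) Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Mathematical Programming, 161:307–345.
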